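# The Critical Depth for Counting the Factors of a Product of Rectangular Complex Gaussian Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burda, Jarosz, Livan, Nowak and Swiech described the limiting spectrum of a product of $L$ rectangular complex Gaussian matrices by a polynomial equation, from which $L$ and the rectangularity ratios can be read off. We determine how far this remains possible at finite size. Let the product be $N\times N$, let its intermediate dimensions lie between $aN$ and $bN$ for fixed $1<a<b$, and let $N^{\varepsilon}\le L\le N^{2-\varepsilon}$. The critical depth is
$$L_*=(N/\log N)^{2\omega/(2-\omega)},$$
where $\omega$ is the harmonic measure of $[0,1]$, seen from infinity, in the complement of $[0,1]\cup[a,b]$. For $L\ll L_*$, the eigenvalues of one sample give the number of factors exactly, with high probability. For $L\gg L_*$, we construct products of $L$ and of $L+1$ factors whose total variation distance tends to zero. An analogous threshold governs the detection of one narrow intermediate dimension. The lower bounds rest on an asymptotically exact formula for the distance between two such products, which is the same for their eigenvalues, their singular values and the whole matrices.

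## 1. Introduction and the Main Results

### 1.1. Introduction

#### 1.1.1. Products of Rectangular Gaussian Matrices

Let $\mathbf G_l$ be independent $N_l\times N_{l+1}$ matrices of independent standard complex Gaussians, where $N_1=N_{L+1}=N$ and all $N_l\ge N$. Put
$$\mathbf P=\sigma\,(N_1\cdots N_L)^{-1/2}\,\mathbf G_1\cdots\mathbf G_L,\qquad \mathbf Q=\mathbf P^\dagger\mathbf P,\qquad R_l=N_l/N .$$
We call $(\sigma;N_2,\dots,N_L)$ a *chain*, $L$ its *depth*, and $N_2,\dots,N_L$ its *hidden dimensions*.

For fixed $L$ and $N\to\infty$, Burda et al. [1] obtained
$$\prod_{l=1}^L\Big(1+\frac{M}{R_l}\Big)=\frac{|z|^2}{\sigma^2}\qquad(|z|\le\sigma),\tag{1}$$
where $-M$ is the fraction of eigenvalues of modulus larger than $|z|$. With $x=-M$, this reads $|z|^2=(1-x)e^{F(x)}$, where
$$F(x)=\log\sigma^2+\sum_{l=2}^L\log\Big(1-\frac{x}{R_l}\Big),\qquad 0\le x\le1 .\tag{2}$$
They found the same polynomial in the equation for the singular values, an instance of the Haagerup–Larsen relation [2]. Either limiting law therefore determines the depth and the unordered ratios.

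#### 1.1.2. Results at Finite Size

The joint densities of the eigenvalues [3, 4] and of the singular values [5] are known exactly. For square factors with $N$ fixed and $L\to\infty$, the eigenvalue moduli and the singular values have the same Lyapunov statistics [6]. Gaussian fluctuations of the singular values when both $N$ and $L$ grow are studied in [7, 8].

To show that *no* statistic separates two chains, one needs the total variation distance $d_{\rm TV}$. The closest result known to us is due to Li and Woodruff [9]. They show that an $N\times N$ product of a fixed number of real Gaussian factors is close to a single Gaussian matrix when all hidden dimensions are much larger than $N^2$, and that this scale is necessary. We know of no earlier sharp comparison for hidden dimensions of order $N$, as in (1), and of no earlier determination of the critical depth.

#### 1.1.3. Origin of the Methods

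We replace the product by a sum of Hermitian matrices. This is an explicit case of the correspondence of Klyachko [10] and Rösler–Voit [11]. The sum is an infinite version of the generalized Wishart matrices of [12].

Averaging score functions over independent summands is a standard device in the theory of Fisher information; see [13]. Harmonic measure is the classical exponent of stability for analytic continuation [14]. Pairing a Chebyshev-type linear estimator with a dual lower bound is familiar from statistics [15].

### 1.2. The Main Results

#### 1.2.1. The Aim of the Paper

We ask up to what depth the order of (1), or the presence of a given root, can be recovered from one sample of $\mathbf P$.

Throughout, $N$ is large. Constants $c,C$ depend only on the parameters declared fixed and on orders of derivatives. We write $X\prec Z$ for $|X|\le(\log N)^CZ$.

#### 1.2.2. The Main Results of the Paper

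The first result says that the function (2) alone decides whether two deep products can be told apart.

**Theorem 1.** *Fix $\varepsilon>0$ and a compact set $I\subset(1,\infty)$. Consider two chains with depths in $[N^\varepsilon,N^{2-\varepsilon}]$ and with $R_l\in I$ for all $l\ge2$. Let $F_0,F_1$ be their functions (2), and put*
$$V=-\frac{F_0'+F_1'}2,\qquad d^2=N^2\int_0^1\frac{(F_1-F_0)^2}{V}\,dx .$$
*Then, uniformly over such pairs,*
$$d_{\rm TV}(\mathbf P_0,\mathbf P_1)=\operatorname{erf}\big(d/\sqrt8\big)+o(1).$$
*The same formula holds for the joint laws of the eigenvalues, and for the joint laws of the singular values.*

For the second result, fix $1<a<b$ and $R\in(1,\infty]\setminus[a,b]$. Call a hidden dimension *regular* if it lies in $[\lfloor aN\rfloor,\lceil bN\rceil]$. We treat two problems together.

- If $R=\infty$, a chain is *admissible* when all its hidden dimensions are regular. Their number, the depth minus one, is denoted $s_\infty$.
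- If $R<\infty$, a chain is *admissible* when each hidden dimension is regular or equals $\lfloor RN\rfloor$. The number of the latter is denoted $s_R$.

Let $\omega(z)$ be the harmonic function on $\widehat{\mathbb C}\setminus([0,1]\cup[a,b])$ with boundary values $1$ on $[0,1]$ and $0$ on $[a,b]$. Write $p(y)=y(y-1)(y-a)(y-b)$, and let $y_R=a$ if $R<a$ and $y_R=b$ if $R>b$. Then
$$\omega:=\omega(R)=\Big|\int_{y_R}^R\frac{dy}{\sqrt{p(y)}}\Big|\Big/\int_1^a\frac{dy}{\sqrt{p(y)}}\ \in(0,1).$$
Define
$$L_*=\Big(\frac N{\log N}\Big)^{\frac{2\omega}{2-\omega}},\qquad \mathcal E=\Big(\frac L{L_*}\Big)^{1-\omega/2}=L\Big(\frac{\log N}{N\sqrt L}\Big)^{\omega}.\tag{3}$$

**Theorem 2.** *Fix $a,b,R$ as above and $\varepsilon>0$. Let $L$ be an integer in $[N^\varepsilon,N^{2-\varepsilon}]$.*

*(a) For every integer $1\le m\le c\,\mathcal E$ there are two admissible chains with $\sigma=1$, whose values of $s_R$ differ by $m$, such that*
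$$d_{\rm TV}(\mathbf P_0,\mathbf P_1)\le Cm/\mathcal E+o(1).$$
*The first has depth $L$ and only regular hidden dimensions. The second has depth $L+m$ if $R=\infty$, and depth $L$ otherwise.*

*(b) There is a function $\hat s$ of the moduli of the eigenvalues of $\mathbf P$ such that*
$$\mathbb E(\hat s-s_R)^2\le C\mathcal E^2$$
*for every admissible chain of depth at most $2L$, whatever its $\sigma$.*

If $L/L_*\to0$, rounding $\hat s$ gives $s_R$ exactly with probability tending to one. If $L/L_*\to\infty$, part (a) with $m=1$ gives two chains between which no test does asymptotically better than a coin toss, even with all entries of $\mathbf P$ at hand. In that regime $\mathcal E$ is the exact order of the best worst-case error.

#### 1.2.3. The Plan of the Paper

Sections 2 and 3 prove Theorems 1 and 2, and Section 4 concludes. Two lemmas used in Section 2 are proved in Appendices A and B.

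## 2. The Distance between Two Deep Products

### 2.1. Derivation

#### 2.1.1. The Additive Model

Let $\mathbf D=(\mathbf D_k)_{k\ge1}$ be positive diagonal $N\times N$ matrices, with diagonal entries $D_k(j)$, such that $\sum_k\|\mathbf D_k^{-1}\|^2<\infty$. Define
$$\mathbf W[\mathbf D]=\sum_k\big(\mathbf D_k^{-1}-\xi_k\xi_k^\dagger\big),$$
where the $\xi_k$ are independent circular complex Gaussian vectors with covariances $\mathbf D_k^{-1}$. The series converges in $L^2$.

Put $\rho_j=N-j$ and $\boldsymbol\rho=\operatorname{diag}(\rho_j)$. For a multiset $\mathcal A=\{\alpha_k\}\subset[1,\infty)$ of *poles*, write $\mathcal A+\boldsymbol\rho$ for the family $(\alpha_k+\boldsymbol\rho)$. The diagonal entries of $\mathbf W[\mathcal A+\boldsymbol\rho]$ are independent and centered. Their logarithmic moment generating functions $\lambda_j$ satisfy
$$\lambda_j''(\beta)=\sum_k(\alpha_k+\rho_j+\beta)^{-2}=(1+O(\beta))\,\lambda_j''(0),\qquad|\beta|\le\tfrac12 .\tag{4}$$
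Taylor's formula then gives the following fact.

**(G)** If $Z=\sum_jw_jW_{jj}$ with $\max|w_j|\to0$ and $\operatorname{Var}Z\to v$, then $\mathbb Ee^{tZ}\to e^{vt^2/2}$ for every real $t$.

Let $\psi$ be the digamma function and $\nu_l=N_l-N+1$. Define
$$\mathbf X_\nu=\psi(\nu+\boldsymbol\rho)+\mathbf W[\{\nu,\nu+1,\dots\}+\boldsymbol\rho],\qquad \mathbf Y=\log\frac{\sigma^2}{N_1\cdots N_L}\,\mathbf 1+\sum_{l=1}^L\mathbf X_{\nu_l},$$
with independent summands. By (4), the $j$-th diagonal entry of $\mathbf X_\nu$ is the logarithm of a Gamma variable of shape $\nu+\rho_j$.

**Lemma 1.** *(a) The eigenvalues of $\mathbf Y$ are distributed as those of $\log\mathbf Q$. The eigenvalues of $\mathbf X_\nu$ are distributed as those of $\log\mathbf G^\dagger\mathbf G$, where $\mathbf G$ is standard complex Gaussian of size $(N+\nu-1)\times N$.*

*(b) Let $z_i$ be the eigenvalues of $\mathbf P$. The numbers $\log|z_i|^2$ can be ordered at random, by a rule that does not depend on the chain, so as to have the law of $(Y_{11},\dots,Y_{NN})$.*

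Since $\mathbf P$ is bi-unitarily invariant, its law given its singular values does not depend on the chain. Hence, for two chains,
$$d_{\rm TV}(\operatorname{diag}\mathbf Y)\le d_{\rm TV}(\text{eigenvalues})\le d_{\rm TV}(\mathbf P)=d_{\rm TV}(\text{singular values})\le d_{\rm TV}(\mathbf Y).\tag{5}$$
We shall bound the left end from below and the right end from above. The upper bound uses the next lemma.

**Lemma 2.** *Fix an integer $r\ge3$. Let $\mathbf U$ be a sum of $K\ge r$ independent copies of $\mathbf X_\nu$, where $\nu\le CN$. Let each $\mathbf D_k(t)$ be Lipschitz in $t\in[0,1]$, with $\sum_k\|\mathbf D_k^{-1}\|^2$ and $\sum_k\|\dot{\mathbf D}_k\|\|\mathbf D_k^{-1}\|^3$ essentially bounded. Let $\mathbf W_t=\mathbf W[\mathbf D(t)]$ be independent of $\mathbf U$. Then*
$$d_{\rm TV}(\mathbf U+\mathbf W_0,\mathbf U+\mathbf W_1)\le C\int_0^1\Big[\sum_{n=2}^{r-1}\frac{N^n\gamma_n}{K^{n/2}}+\frac{N^{r+1}}{K^{r/2}}\sum_k\|\dot{\mathbf D}_k\|\|\mathbf D_k^{-1}\|^{r+1}\Big]dt,\tag{6}$$
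*where*
$$\gamma_n(t)=\max_{j_1,\dots,j_n}\Big|\sum_k\frac{\dot D_k(j_1)}{D_k(j_1)^2D_k(j_2)\cdots D_k(j_n)}\Big| .$$

The sum over $k$ in $\gamma_n$ stands inside the absolute value, so the motions of different poles may cancel.

#### 2.1.2. The Lower Bound

Let $L$ be the larger of the two depths $L_0,L_1$, so that $V\asymp L$ on $[0,1]$. Put $f=F_1-F_0$.

The function $f-f(0)$ is holomorphic and $O(N^2)$ in a fixed neighbourhood of $[0,1]$. Its Chebyshev expansion, truncated at degree $C\log N$, therefore approximates it within $N^{-10}$ on $[0,1]$, together with any fixed number of derivatives. The Markov and Nikolskii inequalities for polynomials give, for fixed $n\ge0$,
$$\|f^{(n)}\|_{L^\infty[0,1]}\prec\|f\|_{L^2[0,1]}+N^{-10}\prec(1+d)\sqrt L/N .\tag{7}$$

Put $x_j=(j-\frac12)/N$. Since $\psi(y)=\log(y-\frac12)+O(y^{-2})$ and $\psi'(y)=y^{-1}+O(y^{-2})$,
$$\delta_j:=\mathbb E(\mathbf Y_1)_{jj}-\mathbb E(\mathbf Y_0)_{jj}=f(x_j)+O(L/N^2),$$
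$$\operatorname{Var}(\mathbf Y_i)_{jj}=\psi'(N-j+1)+(1+O(1/N))\,|F_i'(x_j)|/N.\tag{8}$$
Let $w_j=N\delta_j/V(x_j)$. From (7) and $L/N^2\le N^{-\varepsilon/2}\sqrt L/N$, comparison with a Riemann sum gives
$$\max_j|w_j|\prec\frac{1+d}{\sqrt L},\qquad \sum_jw_j\delta_j=\sum_jw_j^2\,\frac{V(x_j)}N=d^2+o(1+d^2).\tag{9}$$

It suffices to prove the theorem along sequences on which $d$ converges in $[0,\infty]$. Consider the statistic $\sum_jw_jY_{jj}$. Its means under the two chains differ by $d^2+o(1+d^2)$. The first term of (8) contributes $O(\max w_j^2\log N)=o(1+d^2)$ to its variance.

If $d\to\infty$, both variances are $O(d^2)$. By Chebyshev's inequality all distances in (5) tend to one, as required.

From now on $d$ has a finite limit. Then (7) gives $-F_i'=V+o(1)$, and in particular $L_0\asymp L_1$. Both variances equal $d^2+o(1)$. Compare the statistic with the midpoint of its two means. By (G), this yields
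$$d_{\rm TV}(\operatorname{diag}\mathbf Y_0,\operatorname{diag}\mathbf Y_1)\ge\operatorname{erf}(d/\sqrt8)-o(1).$$
The inequality is trivial when $d\to0$.

#### 2.1.3. Matching the Means

Put $\nu_*=\lceil N\max I\rceil$ and $K=\lfloor L/\log N\rfloor$, so that $2K\le\min(L_0,L_1)-1$. In chain $i$, the summands with $l\ge2$ contain every integer pole $\alpha\ge\nu_*$ exactly $L_i-1$ times. Set aside $K$ copies of each. The remaining multiset $\mathcal A_i$ has multiplicities
$$h_i(\alpha)=\#\{l\ge2:\nu_l\le\alpha\}-K\,1_{\{\alpha\ge\nu_*\}},\qquad\alpha\in\mathbb Z .$$
Thus, with independent summands,
$$\mathbf Y_i\overset{\rm law}=\mathbf X_1+\mathbf U+\mathbf m_i+\mathbf W[\mathcal A_i+\boldsymbol\rho].$$
Here $\mathbf U$ is a sum of $K$ independent copies of $\mathbf X_{\nu_*}$, the $\mathbf m_i$ are deterministic, and $\mathbf m_1-\mathbf m_0=\operatorname{diag}(\delta_j)$.

For $\mathbf W=\mathbf W[\mathcal A_0+\boldsymbol\rho]$ we have $\lambda_j''(0)=(1+o(1))V(x_j)/N$ uniformly in $j$, because $K=o(L)$. By (4) and (9) there are $\beta_j=(1+o(1))w_j$ with $\lambda_j'(\beta_j)=\delta_j$. Write $\boldsymbol\beta=\operatorname{diag}(\beta_j)$.

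Tilt the law of $\mathbf W$ by $e^Z/\mathbb Ee^Z$, where $Z=\sum_j\beta_jW_{jj}$. This adds $\boldsymbol\beta$ to the inverse covariance of every $\xi_k$. The tilted law is therefore that of $\operatorname{diag}(\delta_j)+\mathbf W[\mathcal A_0+\boldsymbol\rho+\boldsymbol\beta]$. Adding an independent matrix cannot increase the distance, so
$$d_{\rm TV}(\mathbf Y_0,\mathbf Y_1)\le\frac12\,\mathbb E\Big|\frac{e^Z}{\mathbb Ee^Z}-1\Big|+d_{\rm TV}\big(\mathbf U+\mathbf W[\mathcal A_0+\boldsymbol\rho+\boldsymbol\beta],\ \mathbf U+\mathbf W[\mathcal A_1+\boldsymbol\rho]\big).\tag{10}$$
We have $\operatorname{Var}Z=d^2+o(1)$. By (G), which also supplies uniform integrability, the first term is $\operatorname{erf}(d/\sqrt8)+o(1)$. It remains to show that the second term tends to zero.

#### 2.1.4. Moving the Poles

We join the two families in (10) by four paths and apply Lemma 2 to each. Along every path we shall have
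$$\alpha_k\ge cN,\qquad\#\{k:\alpha_k\le\alpha\}\le CL\alpha,\qquad\|\dot{\mathbf D}_k\|\le CNL\,\alpha_k .\tag{11}$$
The first two bounds are immediate in each case and imply $\sum_k\alpha_k^{-n-1}\le CLN^{-n}$ for $n\ge1$. The third needs an argument only for the third path.

By (11), Lemma 2 applies, and the last term in (6) is at most $CN^3L^2K^{-r/2}$. This tends to zero once we fix $r>14/\varepsilon$. Since $\sqrt L/K\prec L^{-1/2}$, it is enough to prove
$$N^n\int_0^1\gamma_n\,dt\prec\sqrt L\qquad(2\le n<r).\tag{12}$$

*First path: removing the tilt.* Take $\mathbf D_k=\alpha_k+\boldsymbol\rho+(1-t)\boldsymbol\beta$. Then $N^n\gamma_n\le CL\max|\beta_j|\prec\sqrt L$.

On the other paths $\mathbf D_k=\alpha_k(t)+\boldsymbol\rho$. By Feynman's parameter formula, $\prod_{i=0}^n(\alpha+s_i)^{-1}$ is an average of $(\alpha+s)^{-n-1}$ over $s$ in the convex hull of the $s_i$, with weights independent of $\alpha$. Hence
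$$\gamma_n\le\sup_{0\le s\le N-1}\Big|\sum_k\frac{\dot\alpha_k}{(\alpha_k+s)^{n+1}}\Big| .\tag{13}$$

*Second path: spreading the poles.* Extend $h_i$ to a function that is constant on each cell $[q-\frac12,q+\frac12)$, $q\in\mathbb Z$. Put $H_i(\alpha)=\int_0^\alpha h_i$. Exactly $h_0(q)$ of the points $H_0^{-1}(k-\frac12)$, $k\ge1$, lie in the cell of $q$, and they are symmetric about $q$.

Move the poles of $\mathcal A_0$ linearly to these points. The velocities are bounded and sum to zero in each cell. Thus (13) is at most $C\sum_k\alpha_k^{-n-2}$, and $N^n\gamma_n\le CL/N\le C\sqrt L$. The fourth path is the reverse of this construction for $\mathcal A_1$.

*Third path: passing from one chain to the other.* Put
$$H_t=(1-t)H_0+tH_1,\qquad h_t=(1-t)h_0+th_1,\qquad\dot H=H_1-H_0,$$
and let $\alpha_k(t)=H_t^{-1}(k-\frac12)$.

The function $h_t$ is nondecreasing up to $\nu_*-\frac12$. There it drops by a factor of at most two, and afterwards it is constant. Hence $H_t(\alpha)\le2\alpha h_t(\alpha)$. Since $H_t(\alpha_1)=\frac12$ and $\alpha_1\le CN$, we obtain
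$$c/N\le h_t\le L\qquad\text{on }[\alpha_1,\infty).\tag{14}$$
So each $\alpha_k$ is Lipschitz, and for almost every $t$,
$$\dot\alpha_k=-v_t(\alpha_k),\qquad v_t=\dot H/h_t .$$
As $|\dot H(\alpha)|\le L\alpha$, this proves (11).

Let $\tau=\min(t,1-t)$. Then $|\dot H|\le H_t/\tau$ and $|\dot H'|\le h_t/\tau$, so
$$|v_t|\le\frac{2\alpha}\tau,\qquad|dv_t|\le\frac{d\alpha+2\alpha\,|d\log h_t|}\tau .$$
By (14) and the shape of $h_t$, the variation of $\log h_t$ on $[\alpha_1,\infty)$ is $O(\log N)$. The variation of $v_t(\alpha)(\alpha+s)^{-n-1}$ there is thus $O(\tau^{-1}N^{-n}\log N)$.

Each interval $[\alpha_k,\alpha_{k+1}]$ has mass one for $h_t\,d\alpha$. Below $\alpha_1$ we have $|\dot H|\le1/(2\tau)$, and $\dot H$ vanishes below $cN$. Consequently
$$\sum_k\frac{\dot\alpha_k}{(\alpha_k+s)^{n+1}}=-\int_0^\infty\frac{\dot H(\alpha)\,d\alpha}{(\alpha+s)^{n+1}}+O\Big(\frac{\log N}{\tau N^n}\Big).$$

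The terms containing $K$ cancel in $\dot H$. What remains is the difference, between the two chains, of $\sum_{l\ge2}(\alpha-\nu_l+\frac12)_+$. With $x=1-(s+\frac12)/N\in[0,1]$,
$$\int_0^\infty\frac{(\alpha-\nu_l+\frac12)_+}{(\alpha+s)^{n+1}}\,d\alpha=\frac{[N(R_l-x)]^{1-n}}{n(n-1)} .$$
The main term therefore equals $N^{1-n}f^{(n-1)}(x)/n!$. By (7),
$$N^n\gamma_n\prec\sqrt L+1/\tau .$$
Also $N^n\gamma_n\le CN^6$ by (11). Using this last bound where $\tau<N^{-6}$, and the previous one elsewhere, gives (12). Theorem 1 follows. ∎

### 2.2. Comments

#### 2.2.1. Eigenvalues versus Singular Values

Theorem 1 is a finite-size counterpart of the resemblance between the two spectra noticed in [1]: they are asymptotically equally good at separating two deep chains.

Some depth is needed for this. Take $L=1$ and $\sigma_1^2=(1+u/N)\sigma_0^2$ with $u>0$ fixed. The sufficient statistics $\operatorname{Tr}\mathbf Q$ and $\sum|z_i|^2$ are scaled Gamma variables of shapes $N^2$ and $N(N+1)/2$. The distance then tends to $\operatorname{erf}(u/\sqrt8)$ for the singular values, but to $\operatorname{erf}(u/4)$ for the eigenvalues.

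#### 2.2.2. Adding One Factor

If one hidden dimension is added and the others are left unchanged, then $d\ge cN/\sqrt L\to\infty$ throughout the range of Theorem 1. To conceal a factor, one must adjust the other dimensions as well.

## 3. The Critical Depth

### 3.1. Derivation

#### 3.1.1. Two Extremal Functions

Define
$$\log\Phi(z)=c_0\int_1^z\frac{dy}{\sqrt{p(y)}},$$
with the root positive on $(1,a)$ and with $c_0\int_a^b|p|^{-1/2}=\pi$. This Schwarz–Christoffel integral maps the upper half-plane onto a rectangle. It sends $1,a,b,0$ to $0,\Lambda,\Lambda+i\pi,i\pi$, for some $\Lambda>0$.

By reflection, $\Phi$ maps $\widehat{\mathbb C}\setminus([0,1]\cup[a,b])$ onto the annulus $1<|\Phi|<e^\Lambda$. It commutes with conjugation, and $\log|\Phi(z)|=\Lambda(1-\omega(z))$. This also gives the integral formula for $\omega$ in §1.2.2.

Parametrize the two slits by
$$x(\phi)=\frac{1+\cos\phi}2,\qquad y(\theta)=\frac{a+b}2-\frac{b-a}2\cos\theta,\qquad 0\le\phi,\theta\le\pi .$$
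Then $\Phi(x(\phi)\pm i0)=e^{\pm i\chi_0(\phi)}$ and $\Phi(y(\theta)\pm i0)=e^{\Lambda\pm i\chi_1(\theta)}$, where
$$\chi_0(\phi)=c_0\int_0^\phi[(a-x)(b-x)]^{-1/2}d\phi',\qquad\chi_1(\theta)=c_0\int_0^\theta[y(y-1)]^{-1/2}d\theta' .$$
Both extend to smooth odd diffeomorphisms of $\mathbb R/2\pi\mathbb Z$. Put
$$T_n=\Phi^n+\Phi^{-n},\qquad\widetilde T_n=(e^{\Lambda}/\Phi)^n+(\Phi/e^{\Lambda})^n .$$
The two boundary values of $T_n$ on $[0,1]$ coincide, so $T_n$ is holomorphic off $[a,b]$. Likewise $\widetilde T_n$ is holomorphic off $[0,1]$.

Let $R_N=\lfloor RN\rfloor/N$, or $R_N=\infty$ if $R=\infty$. Choose
$$n=\Big\lceil\frac1\Lambda\log\frac{N\sqrt L}{\log N}\Big\rceil\asymp\log N,\qquad A=e^{n\Lambda(1-\omega)} .$$
By (3),
$$e^{n\Lambda\omega}\asymp L/\mathcal E,\qquad nA\asymp\mathcal EN/\sqrt L .\tag{15}$$
Since $\Phi(R_N)$ is real and $\omega(R_N)=\omega+O(1/N)$,
$$|T_n(R_N)|\ge cA,\qquad|\widetilde T_n(R_N)|\ge c\,e^{n\Lambda\omega}.\tag{16}$$

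#### 3.1.2. An Almost Invisible Perturbation

Let $k(z)=[(z-a)(z-b)]^{-1/2}$, with $k(z)\sim1/z$ at infinity. Put $u=1$ if $R=\infty$, and $u(z)=1/[(z-R_N)k(R_N)]$ otherwise. Define
$$q(z)=m\,u(z)\,k(z)\,\frac{T_n(z)}{T_n(R_N)} .$$
Cauchy's formula, with the contour collapsed onto $[a,b]$, gives
$$q(z)=\frac m{z-R_N}+\frac1\pi\int_0^\pi\frac{\varphi(\theta)\,d\theta}{z-y(\theta)},\tag{17}$$
where the first term is absent if $R=\infty$, and
$$\varphi(\theta)=\frac{2m\cosh(n\Lambda)}{T_n(R_N)}\,u(y(\theta))\cos\big(n\chi_1(\theta)\big).$$

The function $\varphi$ is real, smooth, even and $2\pi$-periodic. Compare the coefficients of $1/z$ at infinity in (17). The mean of $\varphi$ is then $m$ if $R=\infty$, and $-m$ otherwise. By (15) and (16),
$$|\varphi^{(j)}|\le C_j\,n^j\,Lm/\mathcal E\qquad(j\ge0).\tag{18}$$
Choose the constant $c$ in Theorem 2(a) so small that $|\varphi|\le L/2$.

On $[0,1]$ we have $T_n(x(\phi))=2\cos(n\chi_0(\phi))$, with $\chi_0'>0$. One integration by parts in $\phi$ gives
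$$\sup_{0\le x\le1}\Big|\int_0^xq\Big|\le\frac{Cm}{nA}\le C\,\frac m{\mathcal E}\,\frac{\sqrt L}N .\tag{19}$$

#### 3.1.3. Passing to Integer Dimensions

**Lemma 3.** *Let $\mu$ be a smooth, even, $2\pi$-periodic function with integer mean $\ell$. Suppose that $\mu\asymp L$ and that $\mu^{(j)}\prec L$ for every fixed $j$. Then there are $\ell$ regular dimensions $N'_1,\dots,N'_\ell$ such that, uniformly on $[0,1]$,*
$$\sum_{i=1}^\ell\frac1{x-N'_i/N}=\frac1\pi\int_0^\pi\frac{\mu(\theta)\,d\theta}{x-y(\theta)}+O\Big(\frac1N+\frac L{N^2}\Big).$$

*Proof.* Change variables to $v=\ell^{-1}\int_0^\theta\mu$. This is an odd diffeomorphism of the circle, and every fixed derivative of its inverse is $\prec1$. The integral term becomes
$$\frac\ell\pi\int_0^\pi\frac{dv}{x-y(\theta(v))}.$$
Its integrand is even and periodic, and each of its fixed derivatives is $\prec1$.

The midpoint rule with nodes $v_i=\pi(i-\frac12)/\ell$ is exact for $\cos jv$ when $0\le j<2\ell$. Its error is therefore smaller than any fixed power of $1/\ell$, hence $O(1/N)$. The points $y_i=y(\theta(v_i))\in[a,b]$ increase with $i$.

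Put $S_i=N(y_1+\dots+y_i)$ and $N'_i=\lfloor S_i\rfloor-\lfloor S_{i-1}\rfloor$. Then $N'_i$ is $\lfloor Ny_i\rfloor$ or $\lceil Ny_i\rceil$, and the partial sums of $N'_i-Ny_i$ are bounded by one. Expand $1/(x-N'_i/N)$ about $y_i$. The first-order terms total $O(1/N)$ by summation by parts, since $(x-y_i)^{-2}$ is monotone in $i$. The remainders total $O(L/N^2)$. ∎

*Proof of Theorem 2(a).* Obtain the first chain from Lemma 3 with $\mu=L-1$. Obtain the second with $\mu=L-1+\varphi$, which is allowed by (18). If $R<\infty$, append to the second chain $m$ hidden dimensions equal to $\lfloor RN\rfloor$. Take $\sigma=1$ in both.

The depths and the values of $s_R$ are as stated. Since $F'(x)=\sum_{l\ge2}(x-R_l)^{-1}$, formula (17) and Lemma 3 give
$$F_1'-F_0'=q+o(\sqrt L/N),\qquad F_1(0)=F_0(0).$$
By (19), $d\le Cm/\mathcal E+o(1)$. Theorem 1, applied with $\varepsilon/2$, completes the proof. ∎

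#### 3.1.4. The Matching Estimator

*Proof of Theorem 2(b).* For $z\notin[0,1]$, define $\zeta(z)$ by $z=\frac12+\frac14(\zeta+\zeta^{-1})$ and $|\zeta|<1$. Thus $\zeta(\infty)=0$. Put $\eta=(1-\zeta^2)^4\,\widetilde T_n$ and
$$g(z)=1-\frac{\eta(z)}{\eta(\infty)}\quad\text{if }R=\infty,\qquad g(z)=\frac{\zeta(z)\eta(z)}{\zeta(R_N)\eta(R_N)}\quad\text{if }R<\infty .$$

A regular dimension has $R_l$ within $1/N$ of $[a,b]$. Hence $\omega(R_l)=O(N^{-1/2})$ and $|\widetilde T_n(R_l)|\le3$. By (15) and (16), every admissible chain of depth at most $2L$ satisfies
$$\sum_{l\ge2}g(R_l)=s_R+O(\mathcal E).\tag{20}$$

The function $g$ is bounded and holomorphic off $[0,1]$, commutes with conjugation, and vanishes at infinity. Therefore
$$g(z)=\int_0^1\frac{\kappa(x)\,dx}{z-x},\qquad\kappa(x)=-\frac1\pi\operatorname{Im}g(x+i0).$$
On the upper side of the slit, $\zeta=e^{-i\phi}$. So $\kappa(x(\phi))$ equals $\sin^4\phi$ times a smooth function whose $j$-th derivative is $O(n^jA)$. Since $d/dx=-(2/\sin\phi)\,d/d\phi$,
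$$\kappa(0)=\kappa(1)=0,\qquad|\kappa^{(j)}|\le Cn^jA\quad(j=0,1,2).$$

By Lemma 1(b) we may use the diagonal of $\mathbf Y$ as the observation. Define
$$\tilde s=\sum_{j=1}^N\Big[\kappa\Big(\frac jN\Big)-\kappa\Big(\frac{j-1}N\Big)\Big]\big(Y_{jj}-\psi(N-j+1)\big).$$
The weights sum to zero, so the scalar term of $\mathbf Y$, which contains $\sigma$, drops out. Sum by parts, use $\psi(y+1)-\psi(y)=1/y$, and apply the error bound for the trapezoidal rule:
$$\mathbb E\tilde s=\sum_{l\ge2}\frac1N\sum_{j=1}^{N-1}\frac{\kappa(j/N)}{R_l-j/N}=\sum_{l\ge2}g(R_l)+O\Big(\frac{Ln^2A}{N^2}\Big).$$
By (15), the error is $O(\mathcal En\sqrt L/N)=o(\mathcal E)$. By (8),
$$\operatorname{Var}\tilde s\le C\Big(\frac{nA}N\Big)^2(L+\log N)\le C\mathcal E^2 .$$
Together with (20), this gives $\mathbb E(\tilde s-s_R)^2\le C\mathcal E^2$.

Let $\hat s$ be the average of $\tilde s$ over the random ordering in Lemma 1(b). It is a function of the moduli alone, and Jensen's inequality preserves the bound. ∎

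### 3.2. Comments

#### 3.2.1. Example: Hidden Dimensions between $2N$ and $3N$

The reflection $z\mapsto3-z$ exchanges $[0,1]$ and $[2,3]$, so $\omega(\infty)=\omega(3/2)=\frac12$. Hence
$$L_*=(N/\log N)^{2/3},\qquad\mathcal E=L^{3/4}\sqrt{(\log N)/N},$$
both for counting the factors and for counting hidden dimensions equal to $\lfloor3N/2\rfloor$. The order of (1) thus becomes unrecoverable, in the worst case, while $L$ is still much smaller than $N$.

#### 3.2.2. The Range of the Exponent

For fixed $a$, the integral formula gives $\omega(\infty)\to1$ as $b\downarrow a$, and $\omega(\infty)\to0$ as $b\to\infty$. Every number in $(0,2)$ is therefore the critical exponent of some interval $[a,b]$.

## 4. Conclusions

### 4.1. Summary

For deep products, the polynomial in (1) determines the asymptotic total variation distance between two ensembles. It can be measured on $[0,1]$, but only with finite accuracy. Its order and its roots must be reached by analytic continuation, and this produces the threshold (3).

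The proofs require complex Gaussian factors, hidden ratios in a compact subset of $(1,\infty)$, and $N^\varepsilon\le L\le N^{2-\varepsilon}$. The lower bound is a worst-case statement about one sample. Real factors are not covered, because Lemma 1 relies on identities special to the unitary group.

### 4.2. Possible Applications

In [1], $\mathbf P$ models a signal passing through consecutive multi-antenna links, whose capacity is reduced by a narrow stage. Theorem 2 gives the length of such a line beyond which even exact knowledge of one realization of the end-to-end matrix may fail to reveal the number of links, or the presence of a narrow one.

## Appendix A. From Products to Sums

### A.1. Two Classical Formulas

Let $\mathbf V$ be Haar unitary, let $s,y$ be diagonal, and let $\Delta$ denote the Vandermonde determinant. The Harish-Chandra–Itzykson–Zuber formula states that
$$\mathcal B(s,y):=\mathbb E\,e^{\operatorname{Tr}s\mathbf Vy\mathbf V^\dagger}=c_N\frac{\det[e^{s_iy_j}]}{\Delta(s)\Delta(y)} .$$
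In particular, $\mathcal B(\boldsymbol\rho,y)\propto\Delta(e^y)/\Delta(y)$.

For real $y$, let $e^{\ell_1+\dots+\ell_j}$ be the $j$-th leading principal minor of $\mathbf Ve^y\mathbf V^\dagger$. The Gelfand–Naimark formula states that
$$\mathbb E\,e^{\sum_j\theta_j\ell_j}=\frac{\mathcal B(\boldsymbol\rho+\theta,y)}{\mathcal B(\boldsymbol\rho,y)},\qquad\theta\in\mathbb C^N .\tag{21}$$
For both formulas see [16, Chapters II and IV] or [11, Section 3].

### A.2. Proof of Lemma 1

(a) Write $\mathbf G_L=\mathbf O_L\mathbf T_L$, with $\mathbf O_L$ an isometry and $\mathbf T_L$ upper triangular with positive diagonal. The matrix $\mathbf G_{L-1}\mathbf O_L$ is standard Gaussian and independent of $\mathbf G_L$. Iterating gives
$$\mathbf G_1\cdots\mathbf G_L=\mathbf O_1\mathbf T_1\cdots\mathbf T_L,$$
where the $(\mathbf T_l)_{jj}^2$ are independent Gamma variables of shapes $\nu_l+\rho_j$. Thus the vector $(\ell_j)$ formed from the minors of the unitarily invariant matrix $\mathbf Q$ has the law of $\operatorname{diag}\mathbf Y$.

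Next,
$$\mathbf X_\nu=\lim_{q\to\infty}\Big((\log q)\mathbf 1-\sum_{\nu\le\alpha<q}\xi_\alpha\xi_\alpha^\dagger\Big),$$
and $\xi_\alpha$ has density proportional to $e^{-\alpha|\xi|^2-\operatorname{Tr}\boldsymbol\rho\xi\xi^\dagger}$. Hence $e^{-\operatorname{Tr}\boldsymbol\rho\mathbf Y}$ times the law of $\mathbf Y$ is unitarily invariant. This is clear for finite sums, and it passes to the limit against compactly supported continuous functions.

Given its spectrum $y$, the matrix $\mathbf Y$ therefore has density
$$e^{\operatorname{Tr}\boldsymbol\rho\mathbf Y}/\mathcal B(\boldsymbol\rho,y)\tag{22}$$
with respect to the uniform measure on its orbit. So $\mathbb E[e^{\sum\theta_jY_{jj}}\mid y]$ is also the right side of (21). For imaginary $\theta$, that function consequently has the same integral under the spectral laws of $\mathbf Y$ and of $\log\mathbf Q$.

These integrals determine a spectral law $\pi$. To see this, put $\bar\rho=(N-1)/2$, and let $\Pi$ be the unitarily invariant measure with spectral part $e^{\bar\rho\operatorname{Tr}y}\mathcal B(\boldsymbol\rho,y)^{-1}\pi(dy)$. It is finite by Jensen's inequality. The integrals form the Fourier transform of the diagonal marginal of $e^{\operatorname{Tr}(\boldsymbol\rho-\bar\rho)\mathbf Y}\Pi$. They thus determine the diagonal marginal of $\Pi$, hence the Fourier transform of $\Pi$ on diagonal matrices, and by invariance $\Pi$ itself.

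The same argument applies to a single rectangular factor.

(b) By [4, Theorem 2], the eigenvalues of $\mathbf G_1\cdots\mathbf G_L$ have density proportional to
$$\prod_{i<j}|z_i-z_j|^2\prod_iw(|z_i|^2),$$
where $w$ is the density of a product of independent Gamma variables of shapes $\nu_1,\dots,\nu_L$. Integrate out the angles, as in Kostlan's argument [17]. The numbers $t_i=|z_i|^2$ then have density proportional to
$$\sum_{\varsigma\in S_N}\prod_jt_{\varsigma(j)}^{\rho_j}w(t_{\varsigma(j)}).$$

Given the $t_i$, choose $\varsigma$ with probability proportional to $\prod_jt_{\varsigma(j)}^{\rho_j}$. The $t_{\varsigma(j)}$ are then independent, with densities proportional to $t^{\rho_j}w(t)$. These are the densities of products of Gamma variables of shapes $\nu_l+\rho_j$. The rule for choosing $\varsigma$ does not involve $w$ and is unchanged by rescaling. ∎

## Appendix B. The Interpolation Lemma

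Throughout this appendix, $\Theta$ is anti-Hermitian.

### B.1. The Score of One Factor

Combine Lemma 1(a), the Laguerre eigenvalue density and (22). They show that $\mathbf X_\nu$ has the smooth positive density
$$\mathfrak p(\mathbf X)\propto\mathcal B(\boldsymbol\rho,\mathbf X)\,\exp\operatorname{Tr}\big[(\nu+\boldsymbol\rho)\mathbf X-e^{\mathbf X}\big]$$
on Hermitian matrices. Indeed, $\mathfrak p$ has the conditional laws (22), and its spectral density is proportional to $\Delta(e^y)^2\prod_i\exp(\nu y_i-e^{y_i})$.

Put $\mathbf S=-\nabla\log\mathfrak p(\mathbf X_\nu)$. The first two derivatives of $\log\mathfrak p$ are bounded by $C_N(1+\|e^{\mathbf X}\|)$, which has all moments. We may therefore integrate by parts, obtaining
$$\mathbb E\big[\mathbf S\,e^{\operatorname{Tr}\Theta\mathbf X_\nu}\big]=\Theta\,\mathbb E\,e^{\operatorname{Tr}\Theta\mathbf X_\nu}.\tag{23}$$
The function $\log\mathcal B(\boldsymbol\rho,\mathbf X)$ is convex, being the logarithm of a Laplace transform. So for Hermitian $\mathbf B$ and $\nu\le CN$,
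$$\mathbb E|\operatorname{Tr}\mathbf S\mathbf B|^2=-\mathbb E\,\partial_{\mathbf B}^2\log\mathfrak p\le\mathbb E\,\partial_{\mathbf B}^2\operatorname{Tr}e^{\mathbf X_\nu}\le\mathbb E\|\mathbf G\|^2\,\|\mathbf B\|_{\rm HS}^2\le CN\|\mathbf B\|_{\rm HS}^2 .\tag{24}$$
Splitting into Hermitian and anti-Hermitian parts extends the final bound to every $\mathbf B$.

### B.2. Proof of Lemma 2

Choose $r$ disjoint groups of $\lfloor K/r\rfloor$ summands of $\mathbf U$. Let $\mathbf S_i$ be the average of the scores in group $i$. These matrices are independent and centered. By (24), the covariance operator of each has norm at most $CN/K$.

Let $\mathcal T$ be an $n$-linear form on matrices, $n\le r$, and let $\|\mathcal T\|_2$ be the Euclidean norm of its coefficients. Independence and (23) give
$$\mathbb E\big[\mathcal T(\mathbf S_1,\dots,\mathbf S_n)e^{\operatorname{Tr}\Theta\mathbf U}\big]=\mathcal T(\Theta,\dots,\Theta)\,\mathbb Ee^{\operatorname{Tr}\Theta\mathbf U}.\tag{25}$$
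The covariance operator of $\mathbf S_1\otimes\dots\otimes\mathbf S_n$ is a tensor product, so
$$\mathbb E|\mathcal T(\mathbf S_1,\dots,\mathbf S_n)|\le(CN/K)^{n/2}\|\mathcal T\|_2 .\tag{26}$$

The characteristic function of $\mathbf U+\mathbf W_t$ is
$$\Gamma_t(\Theta)=\mathbb Ee^{\operatorname{Tr}\Theta\mathbf U}\prod_k\frac{e^{\operatorname{Tr}\mathbf D_k^{-1}\Theta}\det\mathbf D_k}{\det(\mathbf D_k+\Theta)} .$$
Differentiation gives
$$\dot\Gamma_t=-\Gamma_t\sum_k\operatorname{Tr}\dot{\mathbf D}_k\big[(\mathbf D_k+\Theta)^{-1}-\mathbf D_k^{-1}+\mathbf D_k^{-1}\Theta\mathbf D_k^{-1}\big].$$
Since $\|(\mathbf D_k+\Theta)^{-1}\|\le\|\mathbf D_k^{-1}\|$, the bracket has norm at most $\|\Theta\|^2\|\mathbf D_k^{-1}\|^3$. This justifies the termwise differentiation. By the resolvent identity, the bracket equals
$$\sum_{n=2}^{r-1}(-\mathbf D_k^{-1}\Theta)^n\mathbf D_k^{-1}+(-\mathbf D_k^{-1}\Theta)^r(\mathbf D_k+\Theta)^{-1}.$$

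Define
$$u_n=\sum_k\operatorname{Tr}\big[\dot{\mathbf D}_k\,\mathbf D_k^{-1}\mathbf S_1\cdots\mathbf D_k^{-1}\mathbf S_n\,\mathbf D_k^{-1}\big]\qquad(2\le n<r),$$
$$u_r=\sum_k\xi_k^\dagger\,\dot{\mathbf D}_k\,\mathbf D_k^{-1}\mathbf S_1\cdots\mathbf D_k^{-1}\mathbf S_r\,\xi_k ,$$
and put $u=-\sum_{n=2}^r(-1)^nu_n$. Gaussian integration gives
$$\mathbb E\big[\xi_k\xi_k^\dagger e^{-\xi_k^\dagger\Theta\xi_k}\big]=(\mathbf D_k+\Theta)^{-1}\,\mathbb Ee^{-\xi_k^\dagger\Theta\xi_k}.$$
Together with (25), this shows that
$$\dot\Gamma_t(\Theta)=\mathbb E\big[u\,e^{\operatorname{Tr}\Theta(\mathbf U+\mathbf W_t)}\big],$$
where $u$ depends on $t$ but not on $\Theta$. By Fourier inversion, every smooth compactly supported $g$ satisfies
$$|\mathbb Eg(\mathbf U+\mathbf W_1)-\mathbb Eg(\mathbf U+\mathbf W_0)|\le\|g\|_\infty\int_0^1\mathbb E|u|\,dt .$$
The total variation distance is therefore at most $\int_0^1\mathbb E|u|\,dt$.

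For $n<r$, the form defining $u_n$ has at most $N^n$ nonzero coefficients, each bounded by $\gamma_n$. By (26),
$$\mathbb E|u_n|\le CN^nK^{-n/2}\gamma_n .$$
Given $\xi_k$, the $k$-th term of $u_r$ is a form of norm at most $N^{(r-1)/2}\|\dot{\mathbf D}_k\|\|\mathbf D_k^{-1}\|^r|\xi_k|^2$. Since $\mathbb E|\xi_k|^2\le N\|\mathbf D_k^{-1}\|$,
$$\mathbb E|u_r|\le CN^{r+1}K^{-r/2}\sum_k\|\dot{\mathbf D}_k\|\|\mathbf D_k^{-1}\|^{r+1}.$$
These bounds also justify the interchanges of sums and integrals above, and they give (6). ∎

## References

[1] Z. Burda, A. Jarosz, G. Livan, M. A. Nowak, A. Swiech, *Eigenvalues and singular values of products of rectangular Gaussian random matrices (the extended version)*, arXiv:1103.3964.

[2] U. Haagerup, F. Larsen, *Brown's spectral distribution measure for R-diagonal elements in finite von Neumann algebras*, J. Funct. Anal. 176 (2000).

[3] G. Akemann, Z. Burda, *Universal microscopic correlation functions for products of independent Ginibre matrices*, J. Phys. A 45 (2012).

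[4] K. Adhikari, N. K. Reddy, T. R. Reddy, K. Saha, *Determinantal point processes in the plane from products of random matrices*, Ann. Inst. H. Poincaré Probab. Statist. 52 (2016), arXiv:1308.6817.

[5] G. Akemann, J. R. Ipsen, M. Kieburg, *Products of rectangular random matrices: singular values and progressive scattering*, Phys. Rev. E 88 (2013), arXiv:1307.7560.

[6] G. Akemann, Z. Burda, M. Kieburg, *Universal distribution of Lyapunov exponents for products of Ginibre matrices*, J. Phys. A 47 (2014).

[7] V. Gorin, Y. Sun, *Gaussian fluctuations for products of random matrices*, Amer. J. Math. 144 (2022).

[8] B. Hanin, G. Paouris, *Non-asymptotic results for singular values of Gaussian matrix products*, Geom. Funct. Anal. 31 (2021).

[9] Y. Li, D. P. Woodruff, *The product of Gaussian matrices is close to Gaussian*, arXiv:2108.09887.

[10] A. A. Klyachko, *Random walks on symmetric spaces and inequalities for matrix spectra*, Linear Algebra Appl. 319 (2000).

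[11] M. Rösler, M. Voit, *SU(d)-biinvariant random walks on SL(d,ℂ) and their Euclidean counterparts*, arXiv:math/0309361.

[12] A. Borodin, S. Péché, *Airy kernel with two sets of parameters in directed percolation and random matrix theory*, J. Stat. Phys. 132 (2008).

[13] S. G. Bobkov, G. P. Chistyakov, F. Götze, *Fisher information and the central limit theorem*, Probab. Theory Related Fields 159 (2014).

[14] L. N. Trefethen, *Quantifying the ill-conditioning of analytic continuation*, BIT Numer. Math. 60 (2020).

[15] Y. Wu, P. Yang, *Chebyshev polynomials, moment matching, and optimal estimation of the unseen*, Ann. Statist. 47 (2019).

[16] S. Helgason, *Groups and Geometric Analysis*, Academic Press (1984).

[17] E. Kostlan, *On the spectra of Gaussian matrices*, Linear Algebra Appl. 162–164 (1992).
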